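# What Should ORFit Remember? One-Pass Learning via Past–Future Canonical Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal Recursive Fitting (ORFit) computes the minimum-norm interpolant of $K$ datapoints in one pass if it stores one direction per datapoint. When only $m$ directions fit in memory, it keeps principal components. We ask how little a learner with $m$ directions can forget on a given stream, and what it should store. The answer is $\rho_{m+1}$, the $(m+1)$-th canonical correlation between past and future inputs, maximized over time. For every Gram matrix and all sufficiently overparameterized models, $\rho_{m+1}$ is exactly the minimax relative error of continuous one-pass learners that know the Gram matrix. With a suitable memory, the unmodified ORFit update comes within a factor $\lceil\log_2K\rceil$ of this value, regardless of conditioning, and a logarithmic loss is unavoidable for that update. We then give a memory that needs no knowledge of the stream. It consists of $O(\log K\log(\varepsilon^{-1}\log K))$ exponentially weighted sums of inputs, and it guarantees error $\varepsilon$ on every stationary stream with completely monotone correlations. This size is optimal over a wide range of $\varepsilon$. On every such stream with nonzero, decaying correlations, principal components need $\Omega(K)$ directions.

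## 1 Introduction

A model trained on a stream must absorb each datapoint without undoing what it has learned, and it usually cannot keep the data. For overparameterized linear models, ORFit, due to Min, Cho and Azizan [1], fits each datapoint by a single step orthogonal to a stored subspace. With unlimited memory it forgets nothing. With limited memory, its behavior depends on which subspace it stores.

In [1], the memory is maintained by incremental principal component analysis (IPCA). The justification is that principal components are minimax optimal when the next update may point in any direction. However, updates are built from the stored directions and the inputs still to come. A direction of large variance needs no protection if later inputs never touch it, while a direction of small variance may be overwritten at the next step. This leads to the following question.

> *On a given stream, what is the least forgetting possible with $m$ stored directions, and which directions achieve it?*

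The existing guarantees do not answer it. For compressed versions of orthogonal gradient descent [2], the bounds in [3, 4] involve the discarded part of the spectrum of the gradient matrix, as do those for general sketches [5]. That part remains large on a well-conditioned stream until $m$ is comparable to $K$. Principal angles describe the forgetting of specific algorithms in [3, 6], and [7] establishes a memory–risk tradeoff for two tasks with commuting covariances. The lower bounds that apply to all algorithms concern the worst stream [8] or exact recovery [9]. To our knowledge, no earlier result identifies the optimum for each stream geometry and each memory size.

### 1.1 Contributions

- We show that the forgetting of ORFit under any memory rule is determined, up to a factor $\lceil\log_2K\rceil$, by one geometric quantity whose least value is $\rho_{m+1}$. The logarithm is necessary. (§3, §4.1, §4.2)
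- We prove that $\rho_{m+1}$ is the exact minimax error over continuous one-pass learners, including those that encode the past nonlinearly. (§4.3)
- For a large class of drifting streams, we give one fixed memory of polylogarithmic size and a matching lower bound. We also show that principal components require exponentially more memory. (§5)
- We extend the upper bounds to batches, recursive least squares and linearized nonlinear models. (§6)

### 1.2 Connections to Related Notions

Past–future canonical correlations are the basis of stochastic realization theory [10]. They also govern structured incomplete factorization preconditioners [11], which have access to the whole matrix. Our Proposition 4.1 is a geometric form of the time-varying Adamjan–Arov–Krein theorem of Dewilde and van der Veen [12], and we prove it by extending positive subspaces, in the spirit of [13]. Theorem 4.5 combines it with Arveson's distance formula [14] and the Borsuk–Ulam method of [15].

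The logarithm in Theorem 4.2 is related to triangular truncation [16], which is known to enter the analysis of the memoryless Kaczmarz method [17]. The rate $\log K\log(1/\varepsilon)$ is familiar from the singular values of Hankel matrices [18]. Sums of exponentials have been used to compress prescribed convolutions [19], and the state size needed for long-memory forecasting is studied in [20]. In Theorem 5.1, by comparison, the kernel is unknown, and the error is relative to the solution of an arbitrarily ill-conditioned system.

## 2 Preliminaries

### 2.1 One-Pass Learning and Forgetting

Consider the model $f(x;w)=x^\top w$ and a stream $(x_t,y_t)_{t=1}^K$ with $K\ge2$. The inputs $x_t\in\mathbb R^p$ are linearly independent and the labels are arbitrary. After a translation, $w_0=0$. Arithmetic is exact. Write $X_t=[x_1\cdots x_t]$, $G_t=X_t^\top X_t$, $X=X_K$ and $G=G_K$. The past and the future at time $t$ are
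$$\mathcal P_t=\operatorname{span}\{x_1,\dots,x_t\},\qquad \mathcal F_t=\operatorname{span}\{x_{t+1},\dots,x_K\}.$$
Orthogonal complements are taken in $\mathcal H=\mathcal P_K$, and $A\ominus B=A\cap B^\perp$. We write $P_A$ for the orthogonal projection onto $A$, and set $P_t=P_{\mathcal P_t}$ and $Q_t=I-P_t$.

With unlimited memory, ORFit returns the minimum-norm interpolant $w_t^\star$ of the first $t$ datapoints [1]. Thus $w_t^\star=P_tw^\star$, where $w^\star=XG^{-1}y$. The *forgetting* $E_t$ of a learner is the least constant such that
$$\|w_t-w_t^\star\|\le E_t\|w_t^\star\|\quad\text{for all labels},$$
and $\bar E=\max_tE_t$. This controls the deviation from the full-memory prediction at every input. For ORFit, the worst relative training residual $\|X_t^\top w_t-y_{1:t}\|/\|y_{1:t}\|$ is within a factor $\sqrt{\operatorname{cond}G}$ of $E_t$.

### 2.2 ORFit with a General Memory

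A *schedule of size $m$* is a sequence of subspaces, chosen independently of the labels, with
$$S_0=\{0\},\qquad S_t\subseteq V_t:=S_{t-1}+\mathbb Rx_t,\qquad \dim S_t\le m. \tag{1}$$
The inclusion says that discarded directions cannot be recovered. IPCA, sliding windows and the baselines of [1] that keep the latest or random basis vectors all satisfy (1). Given a schedule, ORFit performs
$$g_t=(I-P_{S_{t-1}})x_t,\qquad w_t=w_{t-1}+\frac{y_t-x_t^\top w_{t-1}}{\|g_t\|^2}\,g_t. \tag{2}$$

### 2.3 Canonical Correlations

Let $\rho_1(t)\ge\rho_2(t)\ge\cdots$ be the cosines of the principal angles between $\mathcal P_t$ and $\mathcal F_t$, padded with zeros. If $G$ is split into blocks after index $t$, these are the singular values of $G_{11}^{-1/2}G_{12}G_{22}^{-1/2}$. Set
$$\rho_j=\max_t\rho_j(t)<1.$$

## 3 Choosing the Memory

### 3.1 Incremental Canonical Correlation Analysis

Suppose that $S\subseteq\mathcal P_t$ is stored at time $t$. All later updates lie in $S+\mathcal F_t$. We define the *leakage* of $S$ as the largest effect on the past of such an update that is orthogonal to $S$:
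$$\kappa_t(S)=\max\{\|P_t\Delta\|:\ \Delta\in(S+\mathcal F_t)\ominus S,\ \|\Delta\|\le1\}.$$
The leakage of a schedule is $\kappa=\max_t\kappa_t(S_t)$. Our first rule minimizes leakage greedily.

> **Algorithm 1: ORFit with canonical memory**
>
> **Input:** Gram matrix $G$, memory limit $m$.
>
> For $t=1,\dots,K$:
> 1. Update the parameter by (2).
> 2. Choose $S_t$ to minimize $\kappa_t(S)$ over $S\subseteq V_t$ with $\dim S\le m$.

The coefficients that form a basis of $S_t$ from the old basis and $x_t$ depend only on $G$. They can therefore be planned at a cost independent of $p$. Appendix A gives an explicit step, using one SVD and one linear system, that achieves any leakage threshold above the optimum.

**Remark 3.1 (Knowledge of the future).** Some information about future inputs is needed to compete with $\rho_{m+1}$. After orthonormal inputs $e_1,\dots,e_{m+1}$, a deterministic rule has discarded some unit vector $v$ in their span. If the last input is $v+\eta e_{m+2}$, its leakage tends to $1$ as $\eta\to0$, although $\rho_2=0$.

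### 3.2 Multiscale Memory

Our second rule uses only the horizon. Given integers $d\ge1$ and $q\ge0$, define the rates
$$\beta_j=1-2^{-j/d},\qquad 0\le j<n:=d(\lceil\log_2K\rceil+2),$$
with the convention $0^0=1$.

> **Algorithm 2: ORFit with multiscale memory**
>
> **Input:** $K,d,q$. Initialize $u^j=\bar u^j=0$ for $0\le j<n$.
>
> For $t=1,\dots,K$:
> 1. Update the parameter by (2).
> 2. For each $j$, set $u^j\leftarrow\beta_ju^j+x_t$ and $\bar u^j\leftarrow\bar u^j+\beta_j^{t-1}x_t$.
> 3. Let $S_t$ be spanned by all $u^j,\bar u^j$ and by the first $q+1$ and latest $q+1$ inputs seen.

The vectors $u^j$ summarize the recent past at every time scale, and the $\bar u^j$ do the same for the start of the stream. Since $u^0=x_t$ and $\bar u^0=x_1$, the schedule has size $m=2n+2q$. A step costs $O(mp+m^3)$ operations if the Gram matrix of the stored vectors is updated recursively.

## 4 Theoretical Results

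### 4.1 Optimality of the Canonical Memory

The best subspace at time $t$ need not be obtainable from the best one at time $t-1$. Nevertheless, constraint (1) costs nothing in maximal leakage. Appendix A contains the proof.

**Proposition 4.1.** *Every schedule of size $m$ satisfies $\kappa_t(S_t)\ge\rho_{m+1}(t)$. Algorithm 1 satisfies $\kappa_t(S_t)\le\max_{s\le t}\rho_{m+1}(s)$. Hence the least leakage of a schedule of size $m$ is $\rho_{m+1}$.*

### 4.2 Characterizing the Forgetting of ORFit

Leakage describes a single truncation. ORFit truncates at every step, and each error changes all later updates. The next theorem, proved in Appendix B, shows that these errors accumulate only logarithmically.

**Theorem 4.2.** *For every stream and every schedule with leakage $\kappa$, ORFit satisfies*
$$\kappa\le E_K\le\bar E\le\lceil\log_2K\rceil\,\kappa .$$

Combining this with Proposition 4.1 gives the following.

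**Corollary 4.3.** *ORFit has $E_K\ge\rho_{m+1}$ under every schedule of size $m$, and Algorithm 1 has $\bar E\le\lceil\log_2K\rceil\rho_{m+1}$. In particular, ORFit can avoid forgetting entirely if and only if*
$$m\ge\max_t\operatorname{rank}\big(X_t^\top[x_{t+1}\cdots x_K]\big).$$

No choice of memory removes the logarithm (Appendix C).

**Proposition 4.4.** *Let $L=K-2m\ge2$ and $0<c<\frac1\pi\sum_{k=2}^L\frac1k$. There is a stream of length $K$ with $\rho_{m+1}>0$ on which ORFit has $\bar E\ge c\rho_{m+1}$ under every schedule of size $m$.*

### 4.3 Minimax Forgetting over All Learners

We now allow other updates and other kinds of memory. Fix a positive definite $G$. A *learner with $M$ registers* starts from $w_0=0$ and a fixed $z_0\in\mathbb R^M$, and computes
$$(w_t,z_t)=\Psi_t(w_{t-1},z_{t-1},x_t,y_t).$$
The maps $\Psi_t$ are continuous and may depend arbitrarily on $G$. We require $w_t=0$ as long as all labels have been zero, which holds for any learner with finite $\bar E$. Here $E_t$ denotes the worst case over all inputs in $\mathbb R^p$ with Gram matrix $G$. The following result is proved in Appendix D.

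**Theorem 4.5.** *For every $G$ and $m\ge0$:*

1. *Every learner with fewer than $(m+1)(p-K)$ registers has $E_K\ge\rho_{m+1}$.*
2. *Some learner with $mp+K$ registers has $E_K\le\rho_{m+1}$ and $\bar E\le\rho_{m+1}/\sqrt{1-\rho_{m+1}^2}$.*

*Thus, if $p>(m+2)K$, the minimax value of $E_K$ with $mp+K$ registers is exactly $\rho_{m+1}$.*

The optimal learner stores the labels and the subspaces of Algorithm 1. Like ORFit, it moves within $V_t$ at step $t$, but it need not fit the newest datapoint exactly.

An approximate forecast of $G$ is enough to plan the schedule (Appendix E).

**Proposition 4.6.** *Suppose that a schedule $S_t=\operatorname{range}(X_tC_t)$, with fixed coefficient matrices $C_t$, has leakage $\hat\kappa$ for Gram matrix $\hat G$. If $(1-\eta)\hat G\preceq G\preceq(1+\eta)\hat G$ with $0\le\eta<1$, then its leakage for $G$ is at most $\hat\kappa+\eta$.*

## 5 Drifting Streams

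A stream is *completely monotone* if
$$x_s^\top x_t=r_{|s-t|},\qquad r_k=\int_{[0,1]}a^k\,d\nu(a), \tag{3}$$
for a probability measure $\nu\ne\delta_1$. Such a stream drifts on an arbitrary mixture of time scales. Examples include $r_k=a^k$, power laws $(1+k)^{-b}$ with $b>0$, and stretched exponentials $\exp(-(k/\ell)^b)$ with $0<b\le1$, together with their mixtures and products.

To include smoother and oscillating drift, let $\mu$ be the measure on the circle with Fourier coefficients $r_{|k|}$. The class $\mathcal C_q$ consists of the streams with
$$x_s^\top x_t=\int e^{i(s-t)\omega}\,|\alpha(e^{i\omega})|^{-2}\,d\mu(\omega),$$
where $\alpha$ is a real polynomial of degree at most $q$ with no zeros on the circle. Up to scaling, $\mathcal C_0$ is the class (3).

### 5.1 Learning without Knowing the Correlations

A single memory works for the whole class. The proof is in Appendix F.

**Theorem 5.1.** *On every stream in $\mathcal C_q$, Algorithm 2 has leakage at most $5\cdot2^{-d}$, and therefore $\bar E\le5\lceil\log_2K\rceil2^{-d}$. For $0<\varepsilon\le1/2$, it achieves $\bar E\le\varepsilon$ with*
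$$m=2q+O\!\left(\log K\cdot\log\frac{\log_2K}{\varepsilon}\right).$$

The constants do not depend on $\nu$, $\alpha$, $p$ or the condition number. By Proposition 4.6, approximate stationarity suffices. For instance, if the $p$ coordinates of the input are independent centered Gaussian processes with a common covariance from this class, then standard Wishart bounds give $\eta=O(\sqrt{K/p})$ with high probability.

Even a learner that knows the correlations cannot do substantially better (Appendix G).

**Theorem 5.2.** *For all sufficiently large $K$ and all $m\le\sqrt K$, there is a completely monotone stream with*
$$\rho_{m+1}\ge\frac1{\ln K}\exp\!\left(-\frac{2\pi^2(m+1)}{\ln K}\right).$$

Together with Corollary 4.3 and Theorem 4.5, these theorems determine the memory needed for error $\varepsilon$ on the class (3). For $e^{-K^{1/3}}\le\varepsilon\le(\ln K)^{-2}$, it is $\Theta(\log K\log(1/\varepsilon))$ vectors.

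### 5.2 Comparison with Principal Components

Let $\lambda_1(G)\ge\lambda_2(G)\ge\cdots$ be the eigenvalues of $G$. The following bound is proved in Appendix H.

**Proposition 5.3.** *For unit-norm inputs, ORFit with IPCA memory of size $m$ satisfies*
$$E_K^2\ge\frac1{K-1}\Big(\sum_{t=2}^K(x_{t-1}^\top x_t)^2-\sum_{j=1}^m\lambda_j(G)\Big).$$
*The same bound holds for $\bar E^2$ if the exact principal components of all past inputs are supplied at each step. For every sequence (3) with $r_1>0$ and $r_k\to0$, there is $c>0$ such that the right side is at least $r_1^2/2$ whenever $m\le cK$.*

For example, $r_k=2^{-k}$ gives $\operatorname{cond}G\le9$ and $\rho_2=0$. One stored vector then eliminates forgetting, whereas IPCA has $E_K^2\ge\frac14-\frac{3m}{K-1}$. This is consistent with the minimax property in [1], which concerns one update in an unrestricted direction.

**Remark 5.1 (Storing raw inputs).** A buffer of past inputs also fails on this class. Let $K$ be even and $x_s=(e_0+e_s)/\sqrt2$ with orthonormal $e_s$, so that $\nu=(\delta_0+\delta_1)/2$. The squared distance from $e_0$ to the span of any $k$ inputs is $1/(k+1)$. At $t=K/2$, let $\Delta$ be $\sqrt2$ times the average future input, projected off a buffer of $m$ inputs. Then $\|\Delta\|^2\ge1/(m+1)$ and $\|Q_t\Delta\|^2\le4/K$. Hence $E_K^2\ge\kappa^2\ge1-4(m+1)/K$.

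## 6 Extensions

**Batches and vector outputs.** Proposition 4.1 and Theorem 4.2 hold for Batch-ORFit [1] with linearly independent gradients, where $K$ now counts batches. Replace $\mathbb Rx_t$ by the span of the batch, and repeat the extension step of Appendix A until only $m$ directions remain.

**Recursive least squares.** The ridge estimate with penalty $\lambda>0$ is the first block of the minimum-norm interpolant for the inputs $(x_t,\sqrt\lambda e_t)$. Their Gram matrix is $G+\lambda I$, and this operation preserves $\mathcal C_0$. On that class, Algorithm 2 therefore tracks the ridge estimate to within $\varepsilon\,(y_{1:t}^\top(G_t+\lambda I)^{-1}y_{1:t})^{1/2}$. The added coordinates enter only through the Gram matrix of the stored vectors and need not be kept.

**Nonlinear models.** A run of nonlinear ORFit coincides with (2) applied to the linearized datapoints that it generates. The upper bound of Theorem 4.2 thus bounds its distance to the minimum-norm solution of those linearized constraints, with $\kappa$ computed from the realized gradients. It does not bound the linearization error.

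## 7 Conclusion

The memory needed for one-pass interpolation is determined by the canonical correlations between past and future inputs. They give the exact minimax error, and the ORFit update attains it up to a necessary logarithm. For completely monotone drift, a fixed bank of exponentially weighted sums has optimal size over a wide range of accuracies and is exponentially smaller than the memory required by principal components.

Several questions remain. The sums in Algorithm 2 can be nearly dependent, so finite precision will require a better conditioned basis for their span. It is also open whether a kernel-independent memory exists for irregularly timed streams. Finally, we have not tested these rules experimentally.

## Appendix A: Proof of Proposition 4.1

We use the two-subspace decomposition [22]. For finite-dimensional subspaces $A,B$, the space $A+B$ is an orthogonal sum of lines and planes invariant under $P_A$ and $P_B$. Each line lies in $A$ or in $B$. Each plane meets $A$ and $B$ in two distinct lines, whose angle is a principal angle. Within a plane, the normals of these lines make the same angle. Hence, if the ambient space is the direct sum of $A$ and $B$, the pairs $(A,B)$ and $(A^\perp,B^\perp)$ have the same nonzero principal cosines.

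For $S_t\subseteq\mathcal P_t$, put
$$\mathcal N_t=S_t+\mathcal F_t,\qquad \mathcal D_t=\mathcal N_t^\perp .$$
Since $\mathcal H$ is the direct sum of $\mathcal P_t$ and $\mathcal F_t$, the map $S_t\mapsto\mathcal D_t$ is a bijection onto the subspaces of $\mathcal F_t^\perp$. Its inverse is $S_t=\mathcal D_t^\perp\cap\mathcal P_t$, and $\dim\mathcal D_t=t-\dim S_t$. Moreover $\mathcal N_{t-1}=V_t+\mathcal F_t$, so
$$V_t=\mathcal N_{t-1}\cap\mathcal P_t,\qquad S_t\subseteq V_t\iff\mathcal D_{t-1}\subseteq\mathcal D_t. \tag{4}$$
Applying the statement about complements to $\mathcal P_t\ominus S_t$ and $\mathcal N_t\ominus S_t$ inside $\mathcal H\ominus S_t$ gives
$$\kappa_t(S_t)=\|Q_tP_{\mathcal D_t}\|. \tag{5}$$
Applied to $\mathcal P_t$ and $\mathcal F_t$, it shows that $Q_t|_{\mathcal F_t^\perp}$ has singular values $\rho_1(t),\dots,\rho_t(t)$. As $\mathcal D_t$ has codimension at most $m$ in $\mathcal F_t^\perp$, the Courant–Fischer theorem gives $\kappa_t(S_t)\ge\rho_{m+1}(t)$.

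For the upper bound, let $\gamma>\max\{\kappa_{t-1}(S_{t-1}),\rho_{m+1}(t)\}$. We construct an admissible $S_t$ with leakage below $\gamma$. Consider the quadratic form
$$\phi(v)=\gamma^2\|v\|^2-\|Q_tv\|^2 .$$
It is positive definite on $\mathcal D_{t-1}$, by (5) and $\|Q_tv\|\le\|Q_{t-1}v\|$. If $\dim V_t\le m$, take $\mathcal D_t=\mathcal D_{t-1}$.

Otherwise $\dim\mathcal D_{t-1}=t-m-1$. The form $\phi$ is also positive definite on the span of the last $t-m$ right singular vectors of $Q_t|_{\mathcal F_t^\perp}$. By a dimension count, this span contains a vector $v\ne0$ that is $\phi$-orthogonal to $\mathcal D_{t-1}$. Since $\phi(v)>0$, the subspace $\mathcal D_t=\mathcal D_{t-1}+\mathbb Rv$ has dimension $t-m$, and $\phi$ is positive definite on it. By (4) and (5), the corresponding $S_t$ is as required.

The minimum in Algorithm 1 exists by compactness, and it is below every such $\gamma$. Induction from $\kappa_0=0$ completes the proof. ∎

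## Appendix B: Proof of Theorem 4.2

*Lower bound.* Take $w^\star\in\mathcal P_t^\perp$. The first $t$ labels vanish, so $w_t=0$. By (4), all later updates lie in $\mathcal N_t$. Hence $\|w_K-w^\star\|\ge\|P_{\mathcal D_t}w^\star\|$. Maximizing over unit $w^\star\in\mathcal P_t^\perp$ and using (5) gives $E_K\ge\kappa_t(S_t)$.

*Upper bound.* Let $h_t=w^\star-w_t$. If $h_{t-1}\perp S_{t-1}$, then $y_t-x_t^\top w_{t-1}=g_t^\top h_{t-1}$, and (2) becomes
$$h_t=(I-P_{V_t})h_{t-1}.$$
This implies $h_t\perp S_t$, so the identity holds for all $t$ by induction.

For $a<b$, define
$$V_{a,b}=V_{a+1}+\dots+V_b,\qquad R_{a,b}=(I-P_{V_b})\cdots(I-P_{V_{a+1}}).$$
The operator $R_{a,b}$ preserves $V_{a,b}$ and is the identity on its complement. Let $\epsilon_{a,b}\le1$ be the norm of its restriction to $V_{a,b}$. Then $\epsilon_{a,a+1}=0$. Also $\epsilon_{0,t}=E_t$, because $V_{0,t}=\mathcal P_t$ and $w_t^\star-w_t=R_{0,t}w_t^\star$. It therefore suffices to prove
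$$\epsilon_{a,b}\le\max\{\epsilon_{a,c},\epsilon_{c,b}\}+\kappa\qquad(a<c<b), \tag{6}$$
since repeated bisection then gives $E_t\le\lceil\log_2t\rceil\kappa$.

Let $A=V_{a,c}$ and $B=V_{c,b}$, and let $\epsilon$ be the maximum in (6). We have $S_c\subseteq A\subseteq\mathcal P_c$ and $S_c\subseteq B\subseteq\mathcal N_c$. Thus $A\cap B=S_c$, and all principal cosines between $A\ominus S_c$ and $B\ominus S_c$ are at most $\kappa$.

On $A+B=V_{a,b}$, put $T_A=I-(1-\epsilon)P_A$ and $T_B=I-(1-\epsilon)P_B$. The block structure of the two products gives $R_{a,c}=T_AC_1$ and $R_{c,b}=C_2T_B$ with contractions $C_1,C_2$ of $A+B$. Hence $\epsilon_{a,b}\le\|T_BT_A\|$.

Now apply the two-subspace decomposition. On each line, $T_BT_A$ equals $\epsilon$ or $\epsilon^2$. On a plane with cosine $r\le\kappa$, its singular values $\sigma_1\ge\sigma_2$ satisfy
$$\sigma_1\sigma_2=\epsilon^2,\qquad \sigma_1^2+\sigma_2^2=\operatorname{tr}(T_A^2T_B^2)=r^2(1+\epsilon^4)+2\epsilon^2(1-r^2).$$
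Therefore $\sigma_1-\sigma_2=r(1-\epsilon^2)$ and $\sigma_2\le\epsilon$. So $\sigma_1\le\epsilon+\kappa$, which proves (6). ∎

## Appendix C: Proof of Proposition 4.4

First let $m=0$. Take $X=I+\delta U\in\mathbb R^{L\times L}$, where $U_{js}=1/(s-j)$ for $j<s$ and $U_{js}=0$ otherwise. As $\delta\downarrow0$,
$$G=I+\delta(U+U^\top)+O(\delta^2).$$
After reversing its rows, each upper right corner $(U_{js})_{j\le t<s}$ is a submatrix of the Hilbert matrix, which has norm $\pi$. So this stream has maximal canonical correlation $0<\rho'\le\pi\delta+O(\delta^2)$.

Without memory, $w_L=Xa$, where $\sum_{s\le t}G_{ts}a_s=y_t$ for every $t$. The lower triangular part of $G$ is $I+\delta U^\top+O(\delta^2)$, and $y=X^\top w^\star$. Hence $w_L=(I+\delta U+O(\delta^2))w^\star$, and the final error is $E'=\delta\|U\|+O(\delta^2)$. Since
$$\|U\|\ge\frac{\mathbf 1^\top U\mathbf 1}{L}=\sum_{k=2}^L\frac1k,$$
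we can fix $\delta$ such that $c\rho'<E'<1/2$.

For general $m$, take orthonormal vectors $z_1,\dots,z_m,z_1',\dots,z_m'$ orthogonal to this stream. Place $z_1,\dots,z_m$ before it and the $m$ vectors $z_j+\eta z_j'$ after it. The added inputs contribute at most $m$ nonzero canonical correlations at each time, and exactly $m$ during the middle segment. Thus $0<\rho_{m+1}\le\rho'$.

A schedule with $\bar E>1/2$ already satisfies the claim. For any other schedule, Theorem 4.2 gives $\kappa\le1/2$. Let $m\le t\le m+L$, let $z=\sum_jb_jz_j$ be a unit vector, and put $z'=\sum_jb_jz_j'$. The vector $\Delta=(I-P_{S_t})z+\eta z'$ lies in $\mathcal N_t\ominus S_t$, and $P_t\Delta=(I-P_{S_t})z$. The bound $\kappa\le1/2$ then forces $\|(I-P_{S_t})z\|\le\eta$.

Because $\dim S_t\le m$, it follows that $S_t\to\operatorname{span}\{z_j\}$ as $\eta\to0$, uniformly over these schedules. For $w^\star$ in the span of the middle segment, $w_{m+L}$ therefore converges to the memoryless iterate. For small $\eta$, we obtain $E_{m+L}>c\rho'\ge c\rho_{m+1}$. ∎

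## Appendix D: Proof of Theorem 4.5

Fix one realization of $G$ spanning $\mathcal H\subseteq\mathbb R^p$, and write $\rho=\rho_{m+1}$.

*Part 1.* Assume $\rho=\rho_{m+1}(t)>0$. Let $a_1,\dots,a_{m+1}$ be the leading right singular vectors of $Q_t|_{\mathcal F_t^\perp}$, and let $A$ be their span. The vectors $b_j=Q_ta_j/\rho_j(t)$ are orthonormal, lie in $\mathcal P_t^\perp$, and satisfy $P_Ab_j=\rho_j(t)a_j$. So every unit $a\in A$ equals $P_Ab$ for some $b\in\mathcal P_t^\perp$ with $\|b\|\le1/\rho$.

Let $Z$ be a linear map of operator norm one from $A$ to the orthogonal complement of $\mathcal H$ in $\mathbb R^p$. Define $J_Z:\mathcal H\to\mathbb R^p$ to be the identity on $\mathcal H\ominus A$ and $(I-Z^\top Z)^{1/2}+Z$ on $A$. This is an isometry that fixes $\mathcal F_t$ pointwise. The streams $(J_Zx_s)_s$ thus all have Gram matrix $G$ and agree after time $t$.

Feed the learner the first $t$ of these inputs with zero labels. Its state is $(0,z_t(Z))$, which is continuous in $Z$. The maps $Z$ form the unit sphere of a normed space of dimension $(m+1)(p-K)>M$. By the Borsuk–Ulam theorem, $z_t(Z)=z_t(-Z)$ for some $Z$.

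Choose a unit $a\in A$ with $\|Za\|=1$, take $b$ as above, and use the labels $y=X^\top b$. The first $t$ labels vanish, so the runs for $Z$ and $-Z$ return the same $w_K$. Their targets $J_Zb$ and $J_{-Z}b$ have norm at most $1/\rho$ and are at distance $2\|Za\|=2$. One of the two runs therefore has relative error at least $\rho$.

*Part 2.* Use the schedule of Algorithm 1, with $S_K=\{0\}$. Arveson's formula [14] states that the operator-norm distance from a block matrix $(T_{ij})$ to the block lower triangular matrices is $\max_t\|(T_{ij})_{i\le t<j}\|$. Rectangular blocks are covered by padding with zeros.

Apply it to the identity of $\mathcal H$, with row blocks $\mathcal D_i\ominus\mathcal D_{i-1}$ and column blocks $\mathcal P_j\ominus\mathcal P_{j-1}$. The corners are $P_{\mathcal D_t}Q_t$, and they have norm at most $\rho$ by (5). We obtain an operator $W$ with
$$\|W-I\|\le\rho,\qquad W\mathcal P_t^\perp\subseteq\mathcal N_t\quad\text{for all }t.$$

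Let $\Pi_t$ be the projection onto $\mathcal P_t$ along $\mathcal N_t\ominus S_t$. For $u\in\mathcal P_t$ and $\Delta\in\mathcal N_t\ominus S_t$, we have $|u^\top\Delta|\le\rho\|u\|\|\Delta\|$, so $\|u+\Delta\|^2\ge(1-\rho^2)\|u\|^2$. Hence $\|\Pi_t\|\le(1-\rho^2)^{-1/2}$. Define
$$w_t=\Pi_tWw_t^\star .$$
Then $w_t-w_t^\star=\Pi_t(W-I)w_t^\star$ and $\Pi_K=I$, which gives both error bounds.

It remains to implement this rule. The three vectors
$$w_t-Ww_t^\star,\qquad w_{t-1}-Ww_{t-1}^\star,\qquad W(w_t^\star-w_{t-1}^\star)$$
all lie in $\mathcal N_{t-1}$. By (4), $w_t-w_{t-1}\in\mathcal N_{t-1}\cap\mathcal P_t=V_t$. The increment is therefore a combination of $x_t$ and the stored basis. Its coefficients are linear functions of $y_1,\dots,y_t$, and the same functions work for every realization of $G$, because all realizations are isometric. Storing the basis and the labels takes $mp+K$ registers, and the update maps are polynomial.

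Finally, $p>(m+2)K$ is equivalent to $mp+K<(m+1)(p-K)$. ∎

## Appendix E: Proof of Proposition 4.6

Identify $v\in\mathcal H$ with its labels $y=X^\top v$, so that $\|v\|^2=y^\top G^{-1}y$. In these coordinates,
$$\mathcal D_t=\{y:\ y_{t+1:K}=0,\ C_t^\top y_{1:t}=0\},\qquad \mathcal P_t^\perp=\{y:\ y_{1:t}=0\}.$$
Neither subspace depends on $G$. By (5), $\kappa_t$ is their largest cosine, so
$$\frac{1+\kappa_t}{1-\kappa_t}=\sup\frac{\|u+v\|^2}{\|u-v\|^2}$$
over $u\in\mathcal D_t$ and $v\in\mathcal P_t^\perp$, not both zero. Replacing $\hat G$ by $G$ multiplies each ratio by at most $(1+\eta)/(1-\eta)$. Rearranging gives $\kappa_t\le(\hat\kappa+\eta)/(1+\hat\kappa\eta)\le\hat\kappa+\eta$. ∎

## Appendix F: Proof of Theorem 5.1

We write the inverse covariance as a positive combination of elementary quadratic forms and prove a uniform estimate for each of them. Put $\delta=5\cdot2^{-d}$. We may assume $\delta<1$.

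**Step 1: Elementary forms.** For $0<\theta<1$, let $c_\theta=(1-\theta)/(1+\theta)$. On real $\ell^2(\mathbb Z)$, define
$$\mathcal E_\theta(y,y')=\langle y,y'\rangle-c_\theta\sum_{s,s'}\theta^{|s-s'|}y_sy'_{s'}.$$
Since $c_\theta\sum_k\theta^{|k|}=1$,
$$\mathcal E_\theta(y):=\mathcal E_\theta(y,y)=c_\theta\sum_{s<s'}\theta^{s'-s}(y_s-y_{s'})^2. \tag{7}$$

Let $1\le t\le K$. Call $y$ *admissible on $[1,t]$* if it is supported there and both polynomials
$$Y_R(z)=\sum_sy_sz^{t-s},\qquad Y_L(z)=\sum_sy_sz^{s-1}$$
vanish at every $\beta_j$.

**Lemma F.1.** *If $y$ is admissible on $[1,t]$ and $y'$ vanishes on $[1,t]$, then $\mathcal E_\theta(y,y')^2\le\delta^2\mathcal E_\theta(y)\mathcal E_\theta(y')$.*

*Proof.* The supports are disjoint, so
$$\mathcal E_\theta(y,y')=-c_\theta\sum_{k\ge1}\theta^k\big(Y_R(\theta)y'_{t+k}+Y_L(\theta)y'_{1-k}\big).$$
Keeping in (7) only the pairs with exactly one index in $[1,t]$ gives
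$$\mathcal E_\theta(y')\ge c_\theta\frac{1-\theta^t}{1-\theta}\sum_{k\ge1}\theta^k\big((y'_{t+k})^2+(y'_{1-k})^2\big).$$
By Cauchy–Schwarz,
$$\mathcal E_\theta(y,y')^2\le\frac{c_\theta\theta}{1-\theta^t}\big(Y_R(\theta)^2+Y_L(\theta)^2\big)\,\mathcal E_\theta(y'). \tag{8}$$

Let $J=\lceil\log_2t\rceil+2$, so that $1/(8t)\le2^{-J}\le1/(4t)$. For each $0\le i<J$, there are $d$ rates with $1-\beta_j\in(2^{-i-1},2^{-i}]$. Let $Y$ denote either $Y_R$ or $Y_L$.

*Case $1-\theta\ge2^{-J}$.* Consider the Blaschke product $B(z)=\prod_j(z-\beta_j)/(1-\beta_jz)$. For at least $d$ rates, $1-\beta_j$ is within a factor two of $1-\theta$. Since $1-\beta_j\theta\ge\max\{1-\beta_j,1-\theta\}$, each of these factors has modulus at most $1/2$ at $\theta$. The other factors have modulus at most one, so $|B(\theta)|\le2^{-d}$.

The quotient $H=Y/B=\sum_{k\ge0}h_kz^k$ is a polynomial with $|H|=|Y|$ on the unit circle. The form $\mathcal E_\theta$ is given by an even Fourier multiplier, so $\mathcal E_\theta(h)=\mathcal E_\theta(y)$. Keeping in (7) the pairs with exactly one negative index and applying Cauchy–Schwarz gives
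$$\mathcal E_\theta(h)\ge\frac{c_\theta\theta}{1-\theta}\sum_{k\ge0}\theta^kh_k^2\ge c_\theta\theta\,H(\theta)^2 .$$
Hence $c_\theta\theta\,Y(\theta)^2\le4^{-d}\mathcal E_\theta(y)$. Also $1-\theta^t\ge1-e^{-1/8}\ge1/9$. Thus (8) gives the claim with constant $18\cdot4^{-d}\le\delta^2$.

*Case $1-\theta<2^{-J}$.* The $d$ rates with $i=J-1$ lie within $1/(2t)$ of $\theta$, and $Y$ vanishes at each of them. The remainder formula for polynomial interpolation gives
$$|Y(\theta)|\le(2t)^{-d}\max_{[0,1]}|Y^{(d)}|\le2^{-d}\|y\|_1\le2^{-d}\sqrt t\,\|y\|.$$
Further, $\mathcal E_\theta(y)\ge(1-c_\theta t)\|y\|^2\ge\frac34\|y\|^2$. Since $\theta^k\ge3/4$ for $k\le t$,
$$\frac{c_\theta\theta}{1-\theta^t}=\frac{\theta}{(1+\theta)\sum_{k=0}^{t-1}\theta^k}\le\frac2{3t}.$$
Thus (8) gives the claim with constant $\frac{16}94^{-d}\le\delta^2$. ∎

**Step 2: Decomposing the inverse covariance.** Suppose first that $\nu$ has finitely many atoms, all in $(0,1)$. Put $\xi=2-2\cos\omega$. The sequence $a^{|k|}$ has spectral density $(1-a^2)/((1-a)^2+a\xi)$. So the density of $\mu$ has the form
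$$F(\xi)=\sum_i\frac{\gamma_i}{\xi+\ell_i},\qquad\gamma_i,\ell_i>0 .$$
This function is strictly decreasing between its poles. Its zeros $-\zeta_j$ are therefore simple and interlace the poles, and $1/F$ has negative residues at them. Partial fractions give
$$\frac1{F(\xi)}=b_0+b_1\xi+\sum_j\sigma_j\frac{\xi}{\xi+\zeta_j}, \tag{9}$$
where $b_0=1/F(0)$, $b_1=1/\sum_i\gamma_i$ and all $\sigma_j,\zeta_j$ are positive. This is the rational case of the duality between Stieltjes and complete Bernstein functions [21].

If $\zeta_j=(1-\theta_j)^2/\theta_j$ with $\theta_j\in(0,1)$, then $\xi/(\xi+\zeta_j)$ is the multiplier of $\mathcal E_{\theta_j}$. For $y,y'$ as in Lemma F.1, the multipliers $1$ and $\xi$ contribute no cross term. Indeed, the supports are disjoint, and the rate $\beta_0=0$ forces $y_1=y_t=0$. Let $\mathcal E$ be the form with multiplier $1/F$. Summing Lemma F.1 over (9) and applying Cauchy–Schwarz yields
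$$|\mathcal E(y,y')|\le\delta\sqrt{\mathcal E(y)\mathcal E(y')}. \tag{10}$$

**Step 3: Returning to the finite stream.** Let $T$ be the Toeplitz operator on $\ell^2(\mathbb Z)$ with multiplier $F/|\alpha|^2$. It is positive and boundedly invertible, and its finite sections are the matrices $G_b$. Put
$$\mathcal E^\alpha(y,y')=\langle y,T^{-1}y'\rangle=\mathcal E(\alpha*y,\alpha*y').$$

Take a nonzero $v\in\mathcal D_t$ and extend its labels $y=X^\top v$ by zero. Orthogonality to $\mathcal F_t$ and to the stored vectors says that $y$ is admissible on $[1,t]$ and supported on $[q+2,t-q-1]$. Then $\alpha*y$ is supported on $[q+2,t-1]$, and its generating function vanishes at $\beta_j^{\pm1}$ for all $j\ge1$. So, after a translation, it is admissible on $[q+1,t]$. If $y'$ vanishes on $[1,t]$, then $\alpha*y'$ vanishes on $[q+1,t]$. Therefore (10) also holds for $\mathcal E^\alpha(y,y')$.

The Schur complement identity states that, for $b\le K$,
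$$y_{1:b}^\top G_b^{-1}y_{1:b}=\min\{\mathcal E^\alpha(\tilde y):\ \tilde y=y\text{ on }[1,b]\}.$$
Taking $b=K$ gives $y^\top G^{-1}y\le\mathcal E^\alpha(y)$. Taking $b=t$ and using (10) gives
$$y_{1:t}^\top G_t^{-1}y_{1:t}=\min_{y'}\mathcal E^\alpha(y+y')\ge(1-\delta^2)\mathcal E^\alpha(y)\ge(1-\delta^2)\,y^\top G^{-1}y. \tag{11}$$

The set of label vectors $y$ considered here does not depend on $\nu$. Every $\nu$ is a weak limit of finitely supported measures on $(0,1)$, and the Gram matrices then converge to the positive definite $G$. So the inequality between the two ends of (11) holds for every stream in $\mathcal C_q$.

That inequality reads $\|P_tv\|^2\ge(1-\delta^2)\|v\|^2$, or equivalently $\|Q_tv\|\le\delta\|v\|$. By (5), $\kappa\le\delta$. Theorem 4.2 and the choice $d=\lceil\log_2(5\lceil\log_2K\rceil/\varepsilon)\rceil$ complete the proof. ∎

## Appendix G: Proof of Theorem 5.2

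Let $N=\lfloor K/2\rfloor$, $h=\ln K/(4(m+1))$ and $a_i=\tanh(1+ih)$ for $0\le i\le m$. Canonical correlations are unchanged by scaling, so we may use the unnormalized sequence
$$r_k=\sum_i(1-a_i^2)a_i^k.$$
Then $\|G\|\le2\sum_{k\ge0}r_k\le4(m+1)$.

At time $N$, after reversing its rows, the block $G_{12}$ contains the matrix
$$(r_{k+l+1})_{0\le k,l<N}=\sum_ia_i\varphi_i\varphi_i^\top,\qquad\varphi_i=\sqrt{1-a_i^2}\,(a_i^k)_{0\le k<N}.$$
The Gram matrix of the vectors $\varphi_i$ is $\Gamma-D\Gamma D$, where $D=\operatorname{diag}(a_i^N)$ and
$$\Gamma_{ij}=\frac{\sqrt{(1-a_i^2)(1-a_j^2)}}{1-a_ia_j}=\operatorname{sech}((i-j)h).$$
By Poisson summation, the symbol of this Toeplitz matrix satisfies, for $|\omega|\le\pi$,
$$\sum_{k\in\mathbb Z}\operatorname{sech}(kh)e^{ik\omega}=\frac\pi h\sum_{l\in\mathbb Z}\operatorname{sech}\frac{\pi(\omega+2\pi l)}{2h}\ge\frac\pi he^{-\pi^2/(2h)}.$$
This bounds $\lambda_{\min}(\Gamma)$ from below. Also $\|\Gamma\|\le1+\pi/h$. Since $1-a_i\ge e^{-2}K^{-1/2}$, we have $\|D\|^2\le e^{-\sqrt K/15}$. Using $a_i\ge\tanh1$, we obtain
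$$\rho_{m+1}(N)\ge\frac{\sigma_{m+1}(G_{12})}{\|G\|}\ge\frac{\tanh1}{\ln K}\Big(\pi e^{-\pi^2/(2h)}-(h+\pi)e^{-\sqrt K/15}\Big).$$
Uniformly for $m\le\sqrt K$, we have $h\le\ln K$ and $\pi^2/(2h)=2\pi^2(m+1)/\ln K=o(\sqrt K)$. For large $K$, the second term is therefore at most half the first. Since $\pi\tanh1>2$, the claim follows. ∎

## Appendix H: Proof of Proposition 5.3

IPCA maintains a best rank-$m$ approximation $\Sigma_t$ of $\Sigma_{t-1}+x_tx_t^\top$, with $\Sigma_0=0$, and stores $S_t=\operatorname{range}\Sigma_t$. By induction, $0\preceq\Sigma_t\preceq X_tX_t^\top$. Hence $\operatorname{tr}\Sigma_K\le\Lambda:=\sum_{j\le m}\lambda_j(G)$.

The sum of the top $m$ eigenvalues of a positive semidefinite matrix is at least its trace on any subspace of dimension at most $m$. Using the subspace $S_{t-1}$ gives
$$\operatorname{tr}\Sigma_t\ge\operatorname{tr}\Sigma_{t-1}+\|P_{S_{t-1}}x_t\|^2 .$$
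Thus $\sum_t\|P_{S_{t-1}}x_t\|^2\le\Lambda$. The same argument applies to exact PCA, with $\Sigma_t$ a best rank-$m$ approximation of $X_tX_t^\top$.

Put $s_t=\|P_{t-1}g_t\|/\|g_t\|$. Since $\|g_t\|\le1$ and $S_{t-1}\subseteq\mathcal P_{t-1}$,
$$s_t^2\ge\|P_{t-1}x_t\|^2-\|P_{S_{t-1}}x_t\|^2\ge(x_{t-1}^\top x_t)^2-\|P_{S_{t-1}}x_t\|^2 .$$
Averaging over $2\le t\le K$ shows that $\max_ts_t^2$ is at least the stated bound.

For IPCA, $g_t\in\mathcal N_{t-1}\ominus S_{t-1}$, so $s_t\le\kappa\le E_K$ by Theorem 4.2. For exact PCA, take $y_1=\dots=y_{t-1}=0$ and $y_t=1$. Then $w_t^\star$ is parallel to $Q_{t-1}g_t$, and $w_t$ is its orthogonal projection onto $\mathbb Rg_t$. The relative error is $s_t$, so $s_t\le\bar E$.

Finally, if $r_k\to0$, then $\nu(\{1\})=0$. So $\mu$ has an integrable density $F$, which is a mixture of Poisson kernels. Choose $b>0$ with $\frac1{2\pi}\int(F-b)_+\,d\omega\le r_1^2/8$. The matrix $G$ is bounded above by $bI$ plus the positive semidefinite Toeplitz matrix with symbol $(F-b)_+$. Hence $\Lambda\le mb+Kr_1^2/8$. For $m\le r_1^2K/(8b)$, this gives $\Lambda/(K-1)\le r_1^2/2$, as required. ∎
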